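# Shape-Robust Preconditioners for Stabilized Poroelasticity on Polygons and Convex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Gaspar, Hu, Ohm, Rodrigo, and Zikatanov constructed block preconditioners for a bubble-stabilized P1-RT0-P0 discretization of Biot's model. Their bounds are uniform in the physical and discretization parameters, but degenerate with the Stokes inf-sup constant $\gamma_B$ of the domain. We modify the pressure block, using a weighted graph Laplacian and the harmonic measure of the traction boundary. On every Lipschitz polygon whose boundary consists of $m$ clamped and traction-free pieces, a further correction of rank $O(m)$ gives well-posedness and field-of-values bounds that depend only on the shape regularity of the mesh and on $\min\{\lambda/\mu,\gamma_B^{-2}\}$. This holds both before and after elimination of the bubbles. If the full bubble system is assembled with reduced quadrature, the bounds depend on shape regularity alone. No correction is needed on simply connected polygons, or on convex polyhedra whose traction boundary is a union of $m$ convex polygons, but the constants then also depend on $m$. The main tool is a Korn inequality localized by harmonic measure.

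## 1. Introduction

We consider the quasi-static Biot model for a fluid-saturated, isotropic, linearly elastic body $\Omega\subset\mathbb R^d$, $d=2,3$. The displacement $u$, pressure $p$, and Darcy velocity $w$ satisfy

$$
\begin{aligned}
-\operatorname{div}\big(2\mu\,\varepsilon(u)+\lambda(\operatorname{div}u)I\big)+\alpha\nabla p&=f_u,\\
\partial_t\big(M^{-1}p+\alpha\operatorname{div}u\big)+\operatorname{div}w&=f_p,\\
K^{-1}w+\nabla p&=f_w.
\end{aligned}
$$

Here $\varepsilon(u)$ is the symmetric gradient, $\mu>0$ and $\lambda\ge0$ are the Lamé constants, $\alpha>0$ is the Biot–Willis constant, $M>0$ is the Biot modulus, and $K$ is the permeability tensor divided by the fluid viscosity. The body is clamped and sealed on $\Gamma_c$. It is traction-free and drained on the rest of the boundary, $\Gamma_t$.

Rodrigo et al. [16] stabilized the P1-RT0-P0 discretization of this model with face bubbles that can be eliminated locally. Adler et al. [1] proved well-posedness of the eliminated system and derived norm-equivalent and field-of-values (FOV) equivalent preconditioners. Other formulations and inexact blocks are treated, for example, in [5, 8, 13, 20]. The lower FOV bound in [1] is of order $\gamma_B^2$. This constant is small for confined layers and other slender bodies [9], which are common in poromechanics.

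The closest work on domain dependence concerns Stokes flow. Sande, Koch, Kuchta, and Mardal [17] use the pressure space $L^2+\ell H^1$ for slender domains of width $\ell$. They allow mixed boundary conditions, provided every point is within distance $O(\ell)$ of the Dirichlet boundary and the domain has a regular partition at that scale. Periodic arrays of pillars are treated in [22]. For Dirichlet conditions, Xin, Xie, and Gong [21] use the distance to the boundary as the weight, and obtain constants controlled by the Hardy constant. Our distance weight is the same as theirs.

A general traction boundary adds a different difficulty. If a long cantilever is attached to a long confined layer, the inf-sup, Korn, and Hardy constants all degenerate. We show that the right pressure norm is the $L^2$ norm where the harmonic measure of $\Gamma_t$ is large, and the distance-weighted norm elsewhere. In the plane this holds on every Lipschitz polygon, apart from $O(m)$ pressure modes, where $m$ counts the pieces of the boundary partition. No inf-sup, Korn, or Hardy constant of the domain enters this statement.

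Consequently, in two dimensions the dependence on $\gamma_B^{-2}$ in [1] is replaced by a dependence on $\min\{\lambda/\mu,\gamma_B^{-2}\}$. The bounds remain parameter-robust on each fixed polygon, and become uniform over all polygons when the Poisson ratio stays away from $1/2$. For the reduced-quadrature discretization of [2], they are uniform in the polygon and all parameters simultaneously. In three dimensions we treat convex polyhedra, with constants depending also on the number of convex pieces of $\Gamma_t$.

Section 2 describes the discrete systems. Section 3 introduces the pressure norm and establishes well-posedness, and Section 4 derives the preconditioners. Section 5 concludes. The geometric arguments are given in the appendices.

## 2. Three-Field Formulation and its Discretization

Let $\Omega$ be a bounded, connected Lipschitz polygon or polyhedron, with a conforming, shape-regular simplicial mesh. Quasi-uniformity is not assumed. Both $\Gamma_c$ and $\Gamma_t$ are nonempty, and each is the relative interior of a union of boundary faces (edges if $d=2$). We consider two settings.

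- **(G1)** $\Omega$ is any such polygon, possibly with holes, and $m$ is the total number of connected components of $\Gamma_c$ and $\Gamma_t$.
- **(G2)** Either $\Omega$ is a simply connected polygon, with $m$ as above, or $\Omega$ is a convex polyhedron and $\overline\Gamma_t$ is a union of $m$ planar convex polygons.

We write $a\lesssim b$ when $a\le Cb$ with $C$ depending only on shape regularity in (G1), and only on shape regularity and $m$ in (G2). Inequalities between symmetric matrices refer to quadratic forms. We write $\|\cdot\|_U$ for the $L^2$ norm on a set $U$, and $\|x\|_X^2=(Xx,x)$ for a positive semidefinite matrix $X$.

Let $V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_c\}$. Let $\mathcal F$ be the set of faces not contained in $\overline\Gamma_c$. Each $F\in\mathcal F$ has diameter $h_F$, a unit normal $n_F$, and a face bubble $\phi_F$. The discrete spaces are as follows:

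- $V_h\subset V$ is spanned by the continuous piecewise linear fields and the bubbles $\phi_Fn_F$, $F\in\mathcal F$;
- $Q_h$ consists of the piecewise constants, with $L^2$ projection $\Pi_h$;
- $W_h$ is the lowest-order Raviart–Thomas space with zero normal trace on $\Gamma_c$.

We associate matrices with bilinear forms by

$$
\begin{gathered}
2\mu(\varepsilon(u),\varepsilon(v))+\lambda(\operatorname{div}u,\operatorname{div}v)\to A_u,\qquad (\varepsilon(u),\varepsilon(v))\to A_\varepsilon,\qquad (p,q)\to M_p,\\
-(\operatorname{div}u,q)\to B_u,\qquad -(\operatorname{div}w,q)\to B_w,\qquad (K^{-1}w,r)\to M_w.
\end{gathered}
$$

Subscripts $b$ and $l$ denote the bubble and linear blocks of $A_u$ and $B_u$. One backward Euler step of length $\tau$ leads to

$$
\mathcal A=\begin{pmatrix}A&B_1^T&0\\-B_1&A_p&-B_2\\0&B_2^T&H\end{pmatrix},\qquad B_2=\tau B_w,\quad H=\tau M_w. \tag{2.1}
$$

We treat three systems of this form.

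1. The *full bubble system* has $A=A_u$, $B_1=\alpha B_u$, and $A_p=M^{-1}M_p$.
2. The *bubble-eliminated system* [1, 16] replaces $A_{bb}$ by $D_{bb}=(d+1)\operatorname{diag}A_{bb}$, which turns $A_u$ into a matrix $A_u^D$, and then condenses the bubbles:
$$
\begin{gathered}
A=A_{ll}-A_{bl}^TD_{bb}^{-1}A_{bl},\qquad B_1=\alpha(B_l-B_bD_{bb}^{-1}A_{bl}),\\
A_p=M^{-1}M_p+\alpha^2B_bD_{bb}^{-1}B_b^T.
\end{gathered}
$$
3. The *reduced-quadrature system* [2] is the full bubble system with $A_u$ replaced by $A_u^R=2\mu A_\varepsilon+\lambda B_u^TM_p^{-1}B_u$.

Let $A_u^\bullet$ stand for $A_u$, $A_u^D$, or $A_u^R$, respectively. Block elimination gives

$$
S:=A_p+B_1A^{-1}B_1^T=M^{-1}M_p+\alpha^2B_u(A_u^\bullet)^{-1}B_u^T. \tag{2.2}
$$

We also have

$$
A_u^R\le A_u\le A_u^D\lesssim(\lambda+\mu)A_\varepsilon. \tag{2.3}
$$

The first inequality holds because $\Pi_h$ is a contraction. The second holds because at most $d+1$ bubbles live on an element. For the third, let $c_F$ be the bubble coefficients of $v\in V_h$. The bubbles on an element $T$ are independent modulo linear functions, and second derivatives of $v$ are combinations of first derivatives of $\varepsilon(v)$. Scaling and an inverse inequality therefore give

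$$
\sum_{F\subset T}h_F^{d-2}c_F^2\lesssim h_T^2\|\nabla^2v\|_T^2\lesssim\|\varepsilon(v)\|_T^2.
$$

The claim follows from $\|v\|_{A_u^D}^2\le\|v\|_{A_u}^2+\|v_b\|_{D_{bb}}^2$.

## 3. Well-Posedness

The geometry enters through the parameter-free matrix

$$
S_0=B_uA_\varepsilon^{-1}B_u^T,\qquad \|p\|_{S_0}=\sup_{v\in V_h}\frac{(p,\operatorname{div}v)}{\|\varepsilon(v)\|}.
$$

Let $\gamma_B$ be the inf-sup constant of $V_h\times Q_h$ for the norms $\|\nabla v\|$ and $\|p\|$. Then $S_0\ge\gamma_B^2M_p$.

*Remark.* No correction of bounded rank makes $M_p$ uniformly equivalent to $S_0$, even for $m=2$. Take $\Omega=(0,\ell)\times(0,1)$ with integer $\ell$, free on one short side. Let $f$ be a combination of $\sin(i\pi x_1/\ell)$, $1\le i\le j$. Korn's inequality on the unit squares gives $\|v\|\lesssim\|\varepsilon(v)\|$, so

$$
(\Pi_hf,\operatorname{div}v)=(\Pi_hf-f,\operatorname{div}v)-(\nabla f,v)\lesssim (j/\ell)\|f\|\|\varepsilon(v)\|.
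$$

For small $j/\ell$ we have $\|\Pi_hf\|\ge\|f\|/2$. Thus $M_p^{-1}S_0$ has $j$ eigenvalues of size $O(j^2/\ell^2)$.

We now define the replacement for $M_p$. Let $\omega$ be the bounded harmonic function in $\Omega$ equal to $1$ on $\Gamma_t$ and $0$ on $\Gamma_c$. Let $x_T$ be the incenter of $T$. Choose any union of elements $G$ such that

$$
\omega(x_T)\ge\tfrac34\ \Rightarrow\ T\subset G,\qquad \omega(x_T)\le\tfrac14\ \Rightarrow\ T\not\subset G. \tag{3.1}
$$

It suffices to know these values of $\omega$ with error less than $1/4$. Set $\delta_F=h_F+\operatorname{dist}(F,\partial\Omega)$. Let $[q]_F$ be the jump of $q\in Q_h$ in the direction $n_F$, with $q=0$ outside $\Omega$, signed so that $(q,\operatorname{div}v)=\sum_{F\in\mathcal F}[q]_F\int_Fv\cdot n_F$. Define

$$
\begin{gathered}
|q|_\delta^2=\sum_{F\in\mathcal F}\delta_F^2h_F^{d-2}[q]_F^2,\qquad (Lq,q)=|q|_\delta^2+\|q\|_G^2,\\
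\Lambda_0=(M_p^{-1}+L^{-1})^{-1}.
\end{gathered} \tag{3.2}
$$

The matrix $L$ is a graph Laplacian plus a nonnegative diagonal. It is symmetric positive definite (SPD) and has at most $d+2$ nonzeros per row.

**Theorem 3.1.** *There is a constant $1\le C_0\lesssim1$ with the following properties. In setting (G1), all but at most $C_0m$ eigenvalues of $\Lambda_0^{-1}S_0$ lie in $[C_0^{-1},C_0]$. In setting (G2), all of them do.*

The proof is in Appendices A and B. In (G1), the constant $C_0$ is independent of the polygon, the boundary partition, and $m$.

We remove the exceptional eigenvalues by a standard spectral update, as in [7]. Let $S_0z_j=\beta_j\Lambda_0z_j$, with the $z_j$ orthonormal for $\Lambda_0$, and put

$$
\Lambda^{-1}=\Lambda_0^{-1}+\sum_{\beta_j\notin[C_0^{-1},C_0]}(\beta_j^{-1}-1)z_jz_j^T. \tag{3.3}
$$

Then $C_0^{-1}\Lambda\le S_0\le C_0\Lambda$. The update has rank at most $C_0m$ and is absent in (G2). It involves neither the physical parameters nor the time step. Our pressure and flux blocks are

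$$
P=M^{-1}M_p+C_0\alpha^2\big(\lambda M_p^{-1}+2\mu\Lambda^{-1}\big)^{-1},\qquad W=H+B_2^TP^{-1}B_2. \tag{3.4}
$$

Finally, set

$$
\vartheta=\begin{cases}1+\min\{\lambda/\mu,\gamma_B^{-2}\}&\text{for the full bubble and bubble-eliminated systems},\\ 1&\text{for the reduced-quadrature system}.\end{cases}
$$

**Lemma 3.2.** *In settings (G1) and (G2), $\kappa_0^{-1}P\le S\le P$ for some $1\le\kappa_0\lesssim\vartheta$.*

*Proof.* Let $S_u=B_u(A_u^\bullet)^{-1}B_u^T$ and $X=\lambda M_p^{-1}+2\mu S_0^{-1}$. We use the identity

$$
(S_u^{-1}g,g)=\min\{\|v\|^2_{A_u^\bullet}:B_uv=g\}.
$$

For reduced quadrature it gives $S_u^{-1}=X$. For the other two systems, (2.3) gives $X\le S_u^{-1}\lesssim(\lambda+\mu)S_0^{-1}$. Moreover, $\lambda S_0^{-1}\le(\lambda/\mu)X$ and $\lambda S_0^{-1}\le\gamma_B^{-2}\lambda M_p^{-1}\le\gamma_B^{-2}X$. Hence $X\le S_u^{-1}\lesssim\vartheta X$ in all cases. Since $X$ and $\lambda M_p^{-1}+2\mu\Lambda^{-1}$ agree within a factor $C_0$, the result follows from (2.2). ∎

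**Theorem 3.3.** *Assume (G1) or (G2), and let $\mathcal D=\operatorname{diag}(A,P,W)$. Each of the three systems satisfies*

$$
\frac1{16\kappa_0}\|x\|_{\mathcal D}\le\sup_{y\ne0}\frac{(\mathcal Ax,y)}{\|y\|_{\mathcal D}}\le3\|x\|_{\mathcal D},\qquad \kappa_0\lesssim\vartheta.
$$

*Proof.* By $S\le P$ and the definition of $W$, the block diagonal, strictly upper, and strictly lower parts of $\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}$ each have norm at most one. This proves the upper bound.

For $x=(u,p,w)$, take

$$
y=\big(u+A^{-1}B_1^Tp,\ p-\tfrac14P^{-1}B_2w,\ w\big).
$$

Then $\|y\|_{\mathcal D}\le2\|x\|_{\mathcal D}$. Write $a=\|u\|_A$, $b=\|B_1^Tp\|_{A^{-1}}$, $c=\|p\|_{A_p}$, and $f=\|B_2w\|_{P^{-1}}$. The Cauchy–Schwarz and Young inequalities give

$$
\begin{aligned}
(\mathcal Ax,y)&\ge a^2-ab+b^2+c^2-\tfrac14(a+c)f+\tfrac14f^2+\|w\|_H^2\\
&\ge\tfrac14a^2+\tfrac12b^2+\tfrac34c^2+\tfrac18f^2+\|w\|_H^2.
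\end{aligned}
$$

Since $b^2+c^2=\|p\|_S^2$, the right side is at least $\|x\|_{\mathcal D}^2/(8\kappa_0)$. ∎

## 4. Block Preconditioners

### 4.1. Block Diagonal Preconditioner

Take $\mathcal B_D=\mathcal D^{-1}$. By Theorem 3.3, the condition number of $\mathcal B_D\mathcal A$ in the $\mathcal D$-norm is at most $48\kappa_0\lesssim\vartheta$. Replacing the diagonal blocks by spectrally equivalent ones changes this bound only through the equivalence constants.

### 4.2. Block Triangular Preconditioner

We treat exact and inexact blocks together. Let $\widehat A,\widehat P,\widehat W$ be SPD and satisfy, for some $\kappa\ge1$,

$$
\begin{gathered}
\kappa^{-1}\widehat A\le A\le\widehat A,\qquad \kappa^{-1}\widehat P\le S\le\widehat P,\\
\kappa^{-1}\widehat W\le H+B_2^T\widehat P^{-1}B_2\le\widehat W.
\end{gathered} \tag{4.1}
$$

This one-sided scaling is familiar from inexact Uzawa methods [6]. Set $\widehat{\mathcal D}=\operatorname{diag}(\widehat A,\widehat P,\widehat W)$ and

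$$
\mathcal B_L=\begin{pmatrix}\widehat A&0&0\\-B_1&\widehat P&0\\0&B_2^T&\widehat W\end{pmatrix}^{-1},\qquad
\mathcal B_U=\begin{pmatrix}\widehat A&B_1^T&0\\0&\widehat P&-B_2\\0&0&\widehat W\end{pmatrix}^{-1}.
$$

The computation below follows [1, 15]. The new input is the bound on $\kappa$.

**Theorem 4.1.** *Assume (G1) or (G2). For each of the three systems, the exact blocks $A,P,W$ satisfy (4.1) with $\kappa\lesssim\vartheta$. After scaling, so do spectrally equivalent SPD blocks, with a bound depending also on their equivalence constants. Whenever (4.1) holds,*

$$
(\mathcal B_L\mathcal Ax,x)_{\widehat{\mathcal D}}\ge\frac1{4\kappa^3}\|x\|_{\widehat{\mathcal D}}^2,\qquad \|\mathcal B_L\mathcal Ax\|_{\widehat{\mathcal D}}\le4\|x\|_{\widehat{\mathcal D}}.
$$

*The same bounds hold for $\mathcal A\mathcal B_U$ in the $\widehat{\mathcal D}^{-1}$ inner product.*

*Proof.* The assertions about $\kappa$ follow from Lemma 3.2. For the FOV bounds, a block diagonal congruence allows us to assume $\widehat{\mathcal D}=I$. Put $\widetilde S=A_p+B_1B_1^T$. Then $\kappa^{-2}I\le\widetilde S\le I$ and $\|B_1v\|\le\|v\|_A$. The components of $r=\mathcal B_L\mathcal Ax$ are

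$$
r_1=Au+B_1^Tp,\quad r_2=B_1(A-I)u+\widetilde Sp-B_2w,\quad r_3=B_2^T(p-r_2)+Hw.
$$

Their squared norms are at most $2\|x\|^2$, $3\|x\|^2$, and $9\|x\|^2$. This gives the upper bound.

Write $a=\|u\|_A$, $b=\|p\|_{\widetilde S}$, and $f=\|B_2w\|$. Expanding,

$$
\begin{aligned}
(r,x)&=a^2+b^2+f^2+\|w\|_H^2+(B_1^Tp,Au)-(\widetilde Sp,B_2w)-(B_1(A-I)u,B_2w)\\
&\ge Q-(1-\kappa^{-1})af+\|w\|_H^2,
\end{aligned}
$$

where $Q=a^2+b^2+f^2-ab-bf$. We have $Q\ge af$ and $Q\ge\frac14(a^2+b^2+f^2)$. Therefore

$$
(r,x)\ge\frac1{4\kappa}\big(a^2+b^2+f^2+\|w\|_H^2\big)\ge\frac1{4\kappa^3}\|x\|^2.
$$

Finally, $(\mathcal A\mathcal B_U)^T=\mathcal J\mathcal B_L\mathcal A\mathcal J$ with $\mathcal J=\operatorname{diag}(I,-I,I)$, which proves the last assertion. ∎

By [11], $n$ steps of GMRES in the stated inner product reduce the residual of the preconditioned system by a factor at most $(1-(16\kappa^3)^{-2})^{n/2}$.

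### 4.3. Sparse Realization

The matrices $P$ and $W$ are dense. The following variant needs only an elasticity preconditioner, a diagonal scaling, a preconditioner for a sparse diagonally dominant matrix, and the low-rank update.

Suppose $K=kI$, with $k>0$ constant on each element and otherwise arbitrary. Elementwise scaling shows that $M_w$ is uniformly equivalent to its diagonal. Set $L_K=\tau B_w(\operatorname{diag}M_w)^{-1}B_w^T$ and

$$
\mathcal L=\begin{pmatrix}L_K+(M^{-1}+a)M_p&-aM_p\\-aM_p&aM_p+bL\end{pmatrix},\qquad a=\frac{C_0\alpha^2}{\lambda+2\mu},\quad b=\frac{C_0\alpha^2}{2\mu}.
$$

Group the unknowns as $((u,w),p)$. The system then has the form (2.1) with no third block. Its first block is $\operatorname{diag}(A,H)$, and its Schur complement is $S'=S+\tau B_wM_w^{-1}B_w^T$.

**Corollary 4.2.** *Assume (G1) or (G2), with $K$ as above. Let $Y$ be the $(1,1)$ block of an SPD matrix spectrally equivalent to $\mathcal L^{-1}$. An update of $Y$ of rank at most $2C_0m$, followed by scaling, gives $\widehat P^{-1}$ with $\kappa^{-1}\widehat P\le S'\le\widehat P$. Here $\kappa\lesssim\vartheta$, up to the equivalence constants. No update is needed in (G2).*

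*Proof.* Let $P_0$ be given by (3.4) with $\Lambda_0$ in place of $\Lambda$. The Schur complement of $\mathcal L$ onto its first block is $P_0+L_K$, so $Y^{-1}$ is equivalent to this matrix. By Lemma 3.2, $S'$ is equivalent to $P+L_K$. The matrices $P$ and $P_0$ agree on a subspace of codimension at most $C_0m$, and everywhere in (G2). By the min–max principle, at most $2C_0m$ eigenvalues of $YS'$ lie outside the required interval. They are removed as in (3.3). ∎

The FOV bounds of Theorem 4.1 then apply to the regrouped system.

## 5. Conclusions

The pressure norm (3.2)–(3.4) gives block preconditioners whose bounds are uniform over all Lipschitz polygons and boundary partitions, at the cost of an update of rank $O(m)$. For the two systems of [1], this uniformity requires $\lambda/\mu$ to be bounded, and parameter robustness on each fixed polygon is retained. With reduced quadrature there is no such restriction.

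The three-dimensional result is limited to convex polyhedra and depends on the number of convex pieces of $\Gamma_t$. We have not analyzed the setup cost of computing $G$ and the update, and we report no numerical experiments.

## Appendix A. Localized Korn and Inf-Sup Inequalities

Write $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and

$$
\|p\|_*=\sup_{v\in V}\frac{(p,\operatorname{div}v)}{\|\nabla v\|},\qquad p\in L^2(\Omega).
$$

By the Riesz theorem there is a matrix field $\sigma$ such that

$$
\|\sigma\|=\|p\|_*,\qquad (pI-\sigma,\nabla v)=0\quad\text{for all }v\in V. \tag{A.1}
$$

For suitable functions $g_c,g_t:\Omega\to(0,1)$ and every $0<s\le\frac12$, we prove

$$
\|v/\delta\|_{\{g_c>s\}}\le C_s\|\varepsilon(v)\|\quad(v\in V),\qquad \|p\|_{\{g_t>s\}}\le C_s\|p\|_*\quad(p\in L^2(\Omega)). \tag{A.2}
$$

First let $d=2$, and identify $\mathbb R^2$ with $\mathbb C$. Mark the points where $\Gamma_c$ and $\Gamma_t$ meet, and one point on each boundary component that has no such point. This cuts $\partial\Omega$ into $m$ open arcs, each clamped or free.

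Let $\Psi:\mathbb D\to\Omega$ be the holomorphic universal covering by the unit disc. Let $\varrho$ be the density of the hyperbolic metric of curvature $-1$ on $\Omega$. We use the following classical facts about domains bounded by finitely many disjoint Jordan curves; see [12]. The deck group is torsion-free, and its limit set has length zero. The map $\Psi$ extends to a covering of $\overline\Omega$ by $\overline{\mathbb D}$ minus the limit set. Each of the $m$ arcs therefore lifts to disjoint open arcs of $\partial\mathbb D$, which the deck group permutes simply transitively.

Let $\omega_J(z)$ be the harmonic measure in $\mathbb D$ of a lifted arc $J$. Summing $\omega_J$ over the free lifts gives $\omega\circ\Psi$, and summing over the clamped lifts gives $1-\omega\circ\Psi$. Define

$$
g_c(\Psi(z))=\sup_{J\text{ clamped}}\omega_J(z),\qquad g_t(\Psi(z))=\sup_{J\text{ free}}\omega_J(z). \tag{A.3}
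$$

**Lemma A.1.** *If $\omega_J(z)\ge s$, then $\Psi$ is injective on the hyperbolic disc of radius $s/6$ about $z$. Moreover, $\varrho\delta\ge cs$ at $\Psi(z)$, where $c>0$ is absolute.*

*Proof.* Suppose a deck transformation $g\ne\mathrm{id}$ moves $z$ a hyperbolic distance $r$. By Harnack's inequality, $\log\omega_J$ is $1$-Lipschitz in the hyperbolic metric. Thus each of the disjoint arcs $g^{-k}J$, $0\le k\le1/r$, has harmonic measure at least $s/e$ at $z$. These measures sum to at most one, so $r\ge s/e$. This proves injectivity. Koebe's one-quarter theorem gives the second assertion. ∎

The next lemma is the main step. The use of Koebe's theorem to prove Hardy's inequality goes back to Ancona [3]. The stream function in Step 4 is a local use of the planar duality between the Korn and inf-sup inequalities studied by Horgan and Payne [14].

**Lemma A.2.** *In setting (G1), the functions (A.3) satisfy (A.2) with $C_s$ depending only on $s$.*

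*Proof. Step 1: strip coordinates.* For each of the $m$ arcs, choose one lift $J$. Map the strip $\{x+iy:0<y<1\}$ conformally onto $\mathbb D$ so that the real axis goes to $J$, and let $\Phi$ be the composition with $\Psi$. In these coordinates $\omega_J=1-y$. Put $\mathbb S=\mathbb R\times(0,1-s)$.

The preimages of $\Psi(z)$ in the $m$ copies of $\mathbb S$ correspond bijectively to the lifted arcs with $\omega_J(z)>s$. Hence the clamped copies cover $\{g_c>s\}$, the free copies cover $\{g_t>s\}$, and the total multiplicity is at most $1/s$.

Since $(\varrho\circ\Phi)|\Phi'|=\pi/\sin\pi y$, Lemma A.1 gives

$$
\frac{|\Phi'|}{\delta\circ\Phi}\le \frac{C_s}{y}\quad\text{on }\mathbb S. \tag{A.4}
$$

Lemma A.1 and Bieberbach's inequality also give $|\Phi''/\Phi'|\le C_s$ for $\frac14\le y\le1-s$. Thus $\theta=\Phi'/|\Phi'|$ is $C_s$-Lipschitz there.

*Step 2: a Korn inequality on the strip.* A planar field $v$, viewed as a complex function, satisfies $|\varepsilon(v)|^2=2|\bar\partial v|^2+2(\operatorname{Re}\partial v)^2$. Define $\mathcal E(f)\ge0$ by

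$$
\mathcal E(f)^2=2|\bar\partial f|^2+2\big(\operatorname{Re}(\bar\theta\,\partial f)\big)^2.
$$

The chain rule gives $\mathcal E(v\circ\Phi)=|\Phi'|\,|\varepsilon(v)|\circ\Phi$. We claim that

$$
\|\nabla f\|_{\mathbb S}\le C_s\|\mathcal E(f)\|_{\mathbb S} \tag{A.5}
$$

for every $f\in H^1(\mathbb S;\mathbb C)$ with zero trace on the real axis.

Tile the band $R=\mathbb R\times(1-s-r,1-s)$ with squares of side $r\le\frac14$. If $\theta_0$ is the value of $\theta$ at the center of a square, then on that square

$$
|\varepsilon(\bar\theta_0f)|\le\mathcal E(f)+C_sr|\nabla f|.
$$

Apply Korn's second inequality $\|\nabla v\|\le C(\|\varepsilon(v)\|+r^{-1}\|v\|)$ to $\bar\theta_0f$ on each square. Fix $r=r(s)$ small enough to absorb the gradient term. Summation gives

$$
\|\nabla f\|_R\le C_1\big(\|\mathcal E(f)\|_R+\|f\|_R\big),\qquad C_1=C_1(s). \tag{A.6}
$$

Next take the Fourier transform in $x$. Since $f$ vanishes at $y=0$,

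$$
\widehat f(\xi,y)=-2i\int_0^ye^{-\xi(y-y')}\,\widehat{\bar\partial f}(\xi,y')\,dy'.
$$

Use this formula for $|\xi|\le\xi_0$, and use $|\widehat f|\le\xi_0^{-1}|\widehat{\partial_xf}|$ for $|\xi|>\xi_0$. Plancherel's theorem yields

$$
\|f\|_R\le2e^{\xi_0}\|\bar\partial f\|_{\mathbb S}+\xi_0^{-1}\|\nabla f\|_R.
$$

Taking $\xi_0=2C_1$ and using (A.6), we obtain $\|f\|_R+\|\nabla f\|_R\le C_s\|\mathcal E(f)\|_{\mathbb S}$.

Finally, let $\chi(y)$ equal one below $R$ and decrease linearly to zero across $R$. Since $\chi f\in H_0^1(\mathbb S)$,

$$
\|\nabla(\chi f)\|_{\mathbb S}=2\|\bar\partial(\chi f)\|_{\mathbb S}\le2\|\bar\partial f\|_{\mathbb S}+r^{-1}\|f\|_R.
$$

This proves (A.5).

*Step 3: clamped arcs.* For $v\in V$, set $f=v\circ\Phi$. Its Dirichlet integral on $\mathbb S$ is finite by the multiplicity bound. Its trace on the real axis vanishes, because local approximability by compactly supported functions in the Dirichlet norm is conformally invariant. Poincaré's inequality in $y$ then gives $f\in H^1(\mathbb S)$. By (A.4), the one-dimensional Hardy inequality, and (A.5),

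$$
\int_{\mathbb S}\frac{|v\circ\Phi|^2}{(\delta\circ\Phi)^2}|\Phi'|^2\le C_s\int_{\mathbb S}\frac{|f|^2}{y^2}\le C_s\int_{\mathbb S}|\varepsilon(v)\circ\Phi|^2|\Phi'|^2.
$$

Summing over the clamped arcs and using Step 1 proves the first inequality in (A.2).

*Step 4: free arcs.* By (A.1), the rows of $pI-\sigma$ are divergence-free and have zero normal trace on $\Gamma_t$. Hence there are local vector stream functions $\psi$, locally constant along $\Gamma_t$, with

$$
\nabla\psi=(pI-\sigma)\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

The term containing $p$ is skew-symmetric. Thus $|\varepsilon(\psi)|\le|\sigma|$ and $|p|\le|\nabla\psi|+|\sigma|$.

The strip is simply connected, so the additive constants can be chosen to make $f=\psi\circ\Phi$ single-valued. For a free arc, the trace of $f$ on the real axis is constant, and we normalize it to zero. As in Step 3, $f\in H^1(\mathbb S)$. Then (A.5) gives

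$$
\int_{\mathbb S}|p\circ\Phi|^2|\Phi'|^2\le C_s\int_{\mathbb S}|\sigma\circ\Phi|^2|\Phi'|^2.
$$

Summing over the free arcs completes the proof. ∎

The set $G$ is defined through $\omega$, whereas Lemma A.2 concerns single arcs. The discrepancy is confined to

$$
Z=\{\omega>\tfrac18,\ g_t\le\tfrac1{40}\}\cup\{1-\omega>\tfrac18,\ g_c\le\tfrac1{40}\}. \tag{A.7}
$$

**Lemma A.3.** *In setting (G1), there is a subspace of $H^1(\Omega)$ of codimension at most $Cm$ on which $\|q\|_Z\le C\|\delta\nabla q\|$. The constant $C$ is absolute.*

*Proof. Step 1: annuli around small holes.* Let $N=\{\varrho\delta<\epsilon_0\}$, with $\epsilon_0$ a small absolute constant. By Lemma A.1 we may assume $\{\varrho\delta\le\epsilon_0\}\subset Z$.

We may also assume the following property, as in [4]. If $x\in N$ and $a$ is a nearest boundary point, then no $b\in\partial\Omega$ satisfies

$$
\delta(x)/10\le|b-a|\le10\,\delta(x).
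$$

Indeed, if such a $b$ existed, comparison with the hyperbolic metric of $\mathbb C\setminus\{a,b\}$ would bound $\varrho(x)\delta(x)$ below by an absolute constant. In particular, the boundary component containing $a$ lies in $B(a,\delta(x)/10)$. It follows that $N$ is relatively compact in $\Omega$, and that $\partial N\subset Z\setminus N$.

Fix a point $a_i$ on each boundary component. For $x\in N$, each distance $|x-a_i|$ is either at most $1.1\,\delta(x)$ or at least $9\,\delta(x)$, and the first case occurs. Let $a(x)$ be the point of least index in the first case. Then $a(x)$ is locally constant on $N$. The field $X=x-a(x)$ has $\operatorname{div}X=2$ and $|X|\le2\delta$. Integrating $f^2\operatorname{div}X$ by parts gives

$$
\|f\|\le2\|\delta\nabla f\|\quad\text{for }f\in H^1\text{ compactly supported in }N. \tag{A.8}
$$

*Step 2: the rest of $Z$.* Let $\mathcal M$ be the complement in $\partial\mathbb D$ of all lifted arcs, and let $\mathcal C$ be its hyperbolic convex hull. The quotient $\Psi(\mathcal C)$ is $\Omega$ with one hyperbolic half-plane removed for each arc. It has geodesic sides and $m$ ideal vertices. If $\partial\Omega$ has $n\le m$ components, the Gauss–Bonnet formula gives

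$$
\operatorname{Area}\Psi(\mathcal C)=\pi m-2\pi(2-n)\le3\pi m. \tag{A.9}
$$

Let $x\in Z$, and normalize one of its lifts to be $0$. The lifted arcs of one type have total normalized length greater than $\frac18$, and each has length at most $\frac1{40}$. Starting from a point of $\mathcal M$, move along the circle to another point of $\mathcal M$ so as to pass arcs of this type of total length between $\frac1{40}$ and $\frac2{40}$. Do this a second time. The three points obtained cut the circle into arcs of length at least $\frac1{40}$, and their ideal triangle lies in $\mathcal C$. Hence there are absolute $R_0,c_0>0$ such that $\mathcal C$ has hyperbolic area at least $c_0$ within distance $R_0$ of every lift of every $x\in Z$.

Now take points $x_1,\dots,x_k\in Z\setminus N$ for which the discs $B(x_j,\delta(x_j)/20)$ are disjoint. Apply Koebe's theorem to the inverse branches of $\Psi$ on these discs. Since $\varrho\delta\ge\epsilon_0$ at their centers, the set of all lifts of all $x_j$ is separated by an absolute hyperbolic distance. The number of these lifts within distance $R_0$ of a point $z$ is therefore bounded by an absolute constant. This counting function is deck-invariant. Integrating it over a fundamental domain in $\mathcal C$ and unfolding gives

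$$
c_0k\le C\operatorname{Area}\Psi(\mathcal C).
$$

By (A.9), $k\le Cm$.

*Step 3: the subspace.* Choose such a family that is maximal. The discs $B(x_j,\delta(x_j)/4)$ cover $Z\setminus N$, and the discs $U_j=B(x_j,\delta(x_j)/2)$ have bounded overlap. Impose the $k$ conditions $\int_{U_j}q=0$. Poincaré's inequality gives $\|q\|_U\le C\|\delta\nabla q\|$, where $U=\bigcup_jU_j$.

Choose a cutoff $0\le\eta\le1$ that vanishes on the discs $B(x_j,\delta(x_j)/4)$, equals one outside $U$, and satisfies $|\nabla\eta|\le C/\delta$. Then $\eta q\mathbf 1_N$ is compactly supported in $N$. Applying (A.8),

$$
\|q\|_{N\setminus U}\le C\big(\|\delta\nabla q\|+\|q\|_U\big).
$$

Since $Z\subset N\cup U$, the lemma follows. ∎

In setting (G2) we use a simpler pair of functions, for which the set (A.7) is empty.

**Lemma A.4.** *In setting (G2), the functions $g_c=1-\omega$ and $g_t=\omega$ satisfy (A.2) with a constant depending only on $s$ and $m$.*

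*Proof.* For a simply connected polygon, the functions (A.3) are at least $(1-\omega)/m$ and $\omega/m$. Apply Lemma A.2 with $s/m$.

Let $\Omega\subset\mathbb R^3$ be convex. Comparison with supporting half-spaces gives two facts about harmonic measure at $x$. First, the measure of a boundary set is at most twice the normalized solid angle it subtends at $x$. Second, the measure of $\partial\Omega\setminus B(x,R\delta(x))$ is at most $C/R$. Fix $R=2C/s$. Any boundary set of harmonic measure greater than $s$ then subtends a normalized solid angle at least $s/4$ within distance $R\delta(x)$.

For the first inequality we use Davies' averaging over directions [10]. If $g_c(x)>s$, let $\Theta_x$ be the set of directions $e$ whose ray from $x$ meets $\Gamma_c$ within distance $R\delta(x)$. Since $\Theta_x$ has normalized measure at least $s/4$,

$$
|v(x)|^2\le C_s\int_{\Theta_x}(v(x)\cdot e)^2\,de.
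$$

For fixed $e$, we have $\partial_e(v\cdot e)=e\cdot\varepsilon(v)e$. The one-dimensional Hardy inequality on the chords ending on $\Gamma_c$ gives

$$
\int_{\{x:\,e\in\Theta_x\}}\frac{(v\cdot e)^2}{\delta^2}\,dx\le4R^2\|\varepsilon(v)\|^2.
$$

Integration over $e$ proves the first inequality.

For the second, let $g_t(x)>s$ and $d_c=\operatorname{dist}(x,\Gamma_c)$. We claim that some $y\in\partial\Omega$ satisfies

$$
|x-y|\le Cd_c,\qquad \operatorname{dist}([x,y],\Gamma_c)\ge2cd_c,
$$

with $c,C$ depending on $s$ and $m$. If $d_c\ge2\delta(x)$, take a nearest boundary point.

Otherwise $d_c$ is comparable to $\delta(x)$. One convex piece of $\overline\Gamma_t$ meets $B(x,R\delta(x))$ in a convex set of area at least $\pi s\delta(x)^2/m$. This set contains a disc of radius $c'\delta(x)$ with $c'<1$. Let $y$ be its center. The plane of the disc supports $\Omega$ and is at distance at least $\delta(x)$ from $x$. By convexity, $\Omega$ contains the open oblique cylinder over the disc with axis $[y,x]$, as well as $B(x,\delta(x))$. This proves the claim.

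Let $U_x$ be the $cd_c$-neighborhood of $[x,y]$, and extend $p$ and $\sigma$ by zero outside $\Omega$. Since $U_x$ avoids $\Gamma_c$, (A.1) gives $\nabla p=\operatorname{div}\sigma$ in $U_x$. This set is convex with bounded eccentricity, so the Nečas inequality yields $\|p-\bar p_{U_x}\|_{U_x}\le C\|\sigma\|_{U_x}$, where $\bar p_{U_x}$ is the mean. A fixed fraction of $U_x$ lies outside $\Omega$, and therefore $\|p\|_{U_x}\le C\|\sigma\|_{U_x}$.

The diameter of $U_x$ is comparable to its distance from $\Gamma_c$. The Vitali covering lemma thus selects sets $U_x$ that cover $\{g_t>s\}$ with bounded overlap. Summation finishes the proof. ∎

## Appendix B. Proof of Theorem 3.1

Use the functions (A.3) in setting (G1), and those of Lemma A.4 in setting (G2). In both cases (A.2) holds, and $Z$ is given by (A.7). From (3.2),

$$
\|p\|_{\Lambda_0}^2=\min_{q\in Q_h}\big(\|p-q\|^2+|q|_\delta^2+\|q\|_G^2\big). \tag{B.1}
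$$

By the min–max principle, it suffices to prove each of $\|p\|_{\Lambda_0}\lesssim\|p\|_{S_0}$ and $\|p\|_{S_0}\lesssim\|p\|_{\Lambda_0}$ on a subspace of codimension at most $Cm$ in (G1), and on all of $Q_h$ in (G2).

**Preliminaries.** Let $B_T$ be the ball about $x_T$ whose radius is one fifth of the inradius of $T$. Then $|T|\lesssim|B_T|$. By Harnack's inequality, each of $\omega$, $1-\omega$, $g_c$, and $g_t$ stays within a factor two of its value at $x_T$ on $B_T$. Also $|\nabla g_c|\le C/\delta$, since on any ball in $\Omega$ the function $g_c$ is a supremum of harmonic functions with values in $(0,1)$.

Call an interior face $F=T\cap T'$ *far* if $\operatorname{dist}(F,\partial\Omega)\ge2\max(h_T,h_{T'})$. Then $\delta$ is comparable to $\delta_F$ on $T\cup T'$. Every other face in $\mathcal F$ satisfies $\delta_F\lesssim h_F$.

Put $|p|_h^2=\sum_{F\in\mathcal F}h_F^d[p]_F^2$. Testing with $\sum_Fh_F[p]_F\phi_Fn_F$ gives $|p|_h\lesssim\|p\|_{S_0}$. Following Verfürth [19], let $I_hv$ be the piecewise linear Scott–Zhang interpolant [18] of $v\in V$. Then

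$$
(p,\operatorname{div}v)=(p,\operatorname{div}I_hv)+\sum_{F\in\mathcal F}[p]_F\int_F(v-I_hv)\cdot n_F\lesssim\big(\|p\|_{S_0}+|p|_h\big)\|\nabla v\|.
$$

Thus

$$
\|p\|_*+|p|_h\lesssim\|p\|_{S_0}\qquad(p\in Q_h). \tag{B.2}
$$

For $q\in Q_h$, let $\widehat q$ be the continuous piecewise linear function obtained by averaging at the vertices. The standard local estimate

$$
h_T^{-2}\|q-\widehat q\|_T^2+\|\nabla\widehat q\|_T^2\lesssim\sum_{F\in\mathcal F,\ F\cap T\ne\emptyset}h_F^{d-2}[q]_F^2
$$

implies $\|q-\widehat q\|+\|\delta\nabla\widehat q\|\lesssim|q|_\delta$. Applying Lemma A.3 to $\widehat q$ gives a subspace $Q_h^0\subset Q_h$ of codimension at most $Cm$ such that

$$
\|q\|_Z\lesssim|q|_\delta\qquad(q\in Q_h^0). \tag{B.3}
$$

In setting (G2), $Z$ is empty and we take $Q_h^0=Q_h$.

**Lower bound.** Take a Whitney cover of $\Omega$ by balls $U_j\subset\Omega$ with bounded overlap, and a subordinate partition of unity $\varphi_j$ with $|\nabla\varphi_j|\le C/\delta$. Let $p_j$ be the mean of $p$ on $U_j$. By (A.1) and the Nečas inequality on a ball, $\|p-p_j\|_{U_j}\le C\|\sigma\|_{U_j}$.

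Set $\widetilde q=\sum_jp_j\varphi_j$. Since $p-\widetilde q=\sum_j(p-p_j)\varphi_j$ and $\nabla\widetilde q=\sum_j(p_j-p)\nabla\varphi_j$,

$$
\|p-\widetilde q\|+\|\delta\nabla\widetilde q\|\lesssim\|p\|_*.
$$

Let $q=\Pi_h\widetilde q$. It depends linearly on $p$, and $\|p-q\|\le\|p-\widetilde q\|$. On a far face, Poincaré's inequality gives

$$
\delta_F^2h_F^{d-2}[q]_F^2\lesssim\|\delta\nabla\widetilde q\|_{T\cup T'}^2.
$$

The remaining faces contribute at most a multiple of $|q|_h^2\lesssim|p|_h^2+\|p-q\|^2$. By (B.2), therefore, $\|p-q\|+|q|_\delta\lesssim\|p\|_{S_0}$.

If $T\subset G$, then (3.1) gives $\omega>\frac18$ on $B_T$, so $B_T\subset\{g_t>\frac1{40}\}\cup Z$. When $q\in Q_h^0$, it follows from (A.2), (B.2), and (B.3) that

$$
\|q\|_G\lesssim\|p-q\|+\|p\|_{\{g_t>1/40\}}+\|q\|_Z\lesssim\|p\|_{S_0}.
$$

By (B.1), $\|p\|_{\Lambda_0}\lesssim\|p\|_{S_0}$. The condition $q\in Q_h^0$ restricts $p$ to a subspace of the required codimension.

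**Upper bound.** Now let $q$ be the minimizer in (B.1). It also depends linearly on $p$, and we again restrict to those $p$ for which $q\in Q_h^0$. Let $\chi$ be the continuous piecewise linear function that is $0$ below $\frac1{160}$ and $1$ above $\frac1{80}$. Define $\eta\in Q_h$ by $\eta_T=\chi(g_c(x_T))$.

If $\eta_T<1$, then $g_c<\frac1{40}$ on $B_T$. If in addition $T\not\subset G$, then $1-\omega>\frac18$ on $B_T$, and hence $B_T\subset Z$. By (B.3),

$$
\|q\|_{\{\eta<1\}}\lesssim\|q\|_G+\|q\|_Z\lesssim\|p\|_{\Lambda_0}.
$$

On interior faces, $|[\eta]_F|\lesssim h_F/\delta_F$. For far faces this follows from $|\nabla g_c|\le C/\delta$, and for the others it is immediate. If $[\eta]_F\ne0$, one of the adjacent elements $T$ has $\eta_T<1$, and

$$
|[\eta q]_F|\le|[q]_F|+|[\eta]_F|\,|q_T|.
$$

On all other faces of $\mathcal F$, including the boundary faces, $|[\eta q]_F|\le|[q]_F|$. Consequently,

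$$
\|p-\eta q\|+|\eta q|_\delta\lesssim\|p-q\|+|q|_\delta+\|q\|_{\{\eta<1\}}\lesssim\|p\|_{\Lambda_0}. \tag{B.4}
$$

For $v\in V_h$, write

$$
(p,\operatorname{div}v)=(p-\eta q,\operatorname{div}v)+\sum_{F\in\mathcal F}[\eta q]_F\int_Fv\cdot n_F.
$$

Each face with a nonzero term belongs to an element $T$ with $\eta_T>0$. On $B_T$ we then have $g_c>\frac1{320}$ and $\delta\lesssim\delta_F$. Equivalence of norms on polynomials of degree at most $d$ gives

$$
\Big|\int_Fv\cdot n_F\Big|^2\lesssim h_F^{d-2}\|v\|_{B_T}^2\lesssim\delta_F^2h_F^{d-2}\|v/\delta\|_{B_T}^2.
$$

By the Cauchy–Schwarz inequality, (A.2), and (B.4),

$$
(p,\operatorname{div}v)\lesssim\|p-\eta q\|\,\|\varepsilon(v)\|+|\eta q|_\delta\,\|v/\delta\|_{\{g_c>1/320\}}\lesssim\|p\|_{\Lambda_0}\|\varepsilon(v)\|.
$$

Hence $\|p\|_{S_0}\lesssim\|p\|_{\Lambda_0}$, which completes the proof. ∎
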